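# Certificates without Agreement: The Price of Proper Learning under Targeted Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance-targeted poisoning attack replaces an $\eta$ fraction of the training set after seeing the test example. For a class of VC dimension $d$, a deterministic learner can hold the resulting error to $O(\mathrm{OPT}+d\eta)$ by outputting a majority vote. Hanneke, Karbasi, Mahmoody, Mehalel and Moran left open what it costs to output a *member of the class*. Their proper learner loses a factor $k^2$, where $k$ is the projection number, which equals the hollow star number for closed classes and for halfspaces.

We show that the right factor is $k$. Every class has a deterministic proper learner with error $\tilde O\big(k(\mathrm{OPT}+d\eta)\big)$. Conversely, for all $d\ge2$ and $k\ge4$, some class forces every deterministic proper learner to have error $\Omega(\min\{1,dk\eta\})$ on realizable data, at every sufficiently large sample size. This determines the worst-case rate up to one logarithm. For closed VC classes, we also show that the best coefficient of $\mathrm{OPT}$ is exactly the hollow star number. For halfspaces in $\mathbb R^m$, this coefficient is $m+2$, and we obtain realizable error $O(m^2\eta\log(e/\eta))$, compared with the previous $O(m^3\eta)$.

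## 1 Introduction

Training data often comes from parties with a stake in particular predictions. A spammer, for example, may not care about the overall accuracy of a filter as long as one chosen message gets through. In the model of *instance-targeted poisoning*, an adversary sees the sample and the test example, and then replaces an $\eta$ fraction of the sample. Hanneke et al. [HKM+22] proved that the optimal error on realizable data is $\Theta(d\eta)$ for a class $\mathcal H$ of VC dimension $d$.

Their optimal learner is deterministic, but it outputs a large majority vote. A user who chose linear classifiers because they are easy to inspect would rather receive a linear classifier. For this *proper* version of the problem, [HKM+22] give a reduction that loses the square of a Helly-type parameter $k$. It yields error $\tilde O(dk^2\eta)$ in general and $O(m^3\eta)$ for halfspaces in $\mathbb R^m$, against a lower bound of $\Omega(d\eta)$. They leave the characterization of proper robust learning open, and ask in particular about halfspaces.

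We phrase our upper bound using a relaxation of the certificates of Blum, Hanneke, Pabbaraju and Saless [BHPS25]. They measure the support for a prediction by how badly the hypotheses that *oppose* it fit the data. They also show that the hollow star number governs how many examples are needed to prove a prediction. We use the closely related projection number to rule out inconsistencies. If a finite list of predictions cannot come from one member of $\mathcal H$, then at most $k-1$ of them already form a certificate against another one. A learner that wants to be proper therefore only has to avoid short refutations, and a softened measure of support lets it do so.

### 1.1 Main Contributions

1. We define *soft certificates*, which relax the robust certificates of [BHPS25] and apply outside the agreement region. They give a deterministic proper learner with error
$$O\!\left(k\cdot\mathrm{OPT}+dk\eta\ln\!\Big(e+\frac{e}{d\eta}\Big)\right)$$
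(Theorem 3.7). For halfspaces, the budget that can be tolerated at small constant error rises from order $1/m^3$ to order $1/(m^2\log m)$.

2. We determine the best coefficient of $\mathrm{OPT}$. It equals the hollow star number for every closed VC class, and it is $m+2$ for halfspaces (Corollary 4.3).

3. Our main lower bound shows that the two parameters multiply. On realizable data, error $\Omega(\min\{1,dk\eta\})$ is unavoidable for some class with these parameters (Theorem 5.3). Hence the worst-case optimal error is $\tilde\Theta(\min\{1,k(\mathrm{OPT}+d\eta)\})$ (Corollary 5.4).

Two gaps remain. Our bounds differ by a logarithm in the $d\eta$ term. Also, our hard class is not a class of halfspaces, so we narrow the realizable halfspace question of [HKM+22] but do not close it.

### 1.2 Context and Related Work

Learnability under instance-targeted poisoning was studied by Gao, Karbasi and Mahmoody [GKM21], building on partition aggregation [LF21]. The closest work to ours is [HKM+22]. Their proper learner splits the sample into $\Theta(k\eta n)$ parts, trains on each part, and projects the vote onto $\mathcal H$ using the projection number of [BHMZ20]. One factor $k$ is lost in the split and another in the projection. They also prove that deterministic learners can be forced to have error $2\cdot\mathrm{OPT}$. Blum et al. [BHQS21] show that an infinite hollow star number rules out deterministic proper learning against an *unbounded* clean-label attacker. Certifying that a prediction is correct under poisoning is the subject of [BBHS22, BHPS25].

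Chornomaz et al. [CKMW25] show that *randomized* proper learners achieve excess error $\tilde O(\sqrt{d\eta})$. Projecting their learner would give $k\cdot\mathrm{OPT}+\tilde O(k\sqrt{d\eta})$. This is enough for the upper half of our second contribution, but not for a rate nearly linear in $\eta$.

Several of our tools have antecedents. Running the exponential mechanism [MT07] on the labelings of a subsample appears in [BNS15, DF20, CKMW25]. The observation that a new point splits each labeling into at most two is used for privacy in [BNS15]. Our Lemma 4.1 is a multidimensional version of the intermediate-value and concentration argument of [HKM+22]; see also [MDM19]. Fixed-point theorems play a similar role in replicability [CMY23, DPVV23], and Ramsey theory is used to homogenize a private learner in [ALMM19]. Our contribution on the lower-bound side is to combine the fixed-point and Ramsey arguments so that their costs multiply.

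## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ be nonempty. An *example* is a pair $z=(x,y)$, and
$$\mathcal H_z=\{h\in\mathcal H: h(x)\ne y\}$$
is the set of hypotheses that err on it. A set of examples is *realizable* if some $h\in\mathcal H$ errs on none of them. For a distribution $\mathcal D$ over examples, let $\mathrm{OPT}(\mathcal D)=\inf_{h\in\mathcal H}\Pr_{z\sim\mathcal D}[h\in\mathcal H_z]$.

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{1,2,\dots\}$. The Hamming distance between sequences is $\mathrm{dist}$, and $|v|$ is the number of ones in a binary vector $v$. We make the usual measurability assumptions.

### 2.2 Formal Setting

Throughout, a *proper learner* is a deterministic map $A$ from finite sequences of examples to $\mathcal H$. It may depend on $\eta$, and we do not restrict its running time.

**Definition 2.1 (Adversarial Risk [HKM+22]).** Let $\eta\in(0,1)$. An example $z$ is *attackable* at a sample $S$ of size $n$ if $A(S')\in\mathcal H_z$ for some $S'$ with $\mathrm{dist}(S,S')\le\eta n$. The risk of $A$ is
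$$\mathrm{Risk}_{n,\eta}(A,\mathcal D)=\Pr_{S\sim\mathcal D^n,\ z\sim\mathcal D}[z\text{ is attackable at }S].$$

We need three closely related parameters.

**Definition 2.2 (Helly-type Parameters [BHMZ20]).**

1. A *hollow star* is a finite unrealizable set whose proper subsets are all realizable. The *hollow star number* $k_o$ is the supremum of the sizes of hollow stars.
2. The *projection number* $k_p$ is the least $k\ge2$ with the following property. For every finitely supported distribution $Q$ on $\mathcal H$ with rational weights, the set $\{z:Q(\mathcal H_z)<1/k\}$ is realizable.
3. The *dual Helly number* $k_w$ is the least $k$ such that every unrealizable set, finite or infinite, has an unrealizable subset of size at most $k$.

A class is *closed* if every unrealizable set has a finite unrealizable subset.

**Fact 2.3 ([BHMZ20, Section 2]).** Suppose $|\mathcal H|\ge 3$. Then $k_o\le k_p\le k_w$, with equality throughout if $k_w<\infty$ or $\mathcal H$ is closed. Halfspaces in $\mathbb R^m$ have VC dimension $m+1$ and $k_o=k_p=m+2$.

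## 3 Upper Bounds from Soft Certificates

Which predictions should a proper learner commit to? Its commitments must survive poisoning, be jointly realizable, and cover most test examples. A natural first attempt uses the $b$-robust certificates of [BHPS25]: commit to $z$ if every hypothesis in $\mathcal H_z$ makes more than $b$ mistakes on the sample. This can cover nothing at all.

**Example 3.1 (Singletons).** Let $\mathcal H$ consist of the all-negative classifier and the singletons on $[0,1]$. Let $\mathcal D$ be uniform with all labels negative. Almost surely, the singleton at the test point fits the whole sample, so no certificate exists even for $b=0$. Yet the sample does carry evidence. On $m$ distinct points the class produces $m+1$ mistake patterns, and the hypothesis opposing the test example produces only one of them.

This suggests counting the patterns of the opposing hypotheses, with a discount for each mistake.

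**Definition 3.2 (Doubt and Soft Certificates).** Fix $\lambda,p\in(0,1)$. For $\mathcal G\subseteq\mathcal H$ and a sequence $T=(z_1,\dots,z_m)$, let
$$\mathrm{Pat}(\mathcal G,T)=\big\{(\mathbb 1[h\in\mathcal H_{z_i}])_{i\in[m]}:h\in\mathcal G\big\},\qquad Z(\mathcal G,T)=\sum_{v\in\mathrm{Pat}(\mathcal G,T)}\lambda^{|v|}.$$
For a sample $S$ of size $n$, define
$$\rho(T,z)=\frac{Z(\mathcal H_z,T)}{Z(\mathcal H,T)},\qquad \bar\rho(S,z)=\mathbb E_I\big[\rho(S_I,z)\big].$$
Here $I\subseteq[n]$ contains each index independently with probability $p$, and $S_I$ is the corresponding subsequence. We call $\bar\rho(S,z)$ the *doubt* of $z$. We say that $S$ is a *soft certificate for $z$ at level $\tau$* if $\bar\rho(S,z)<\tau$.

The expectation over $I$ is a finite sum, so doubt is a deterministic function of $S$ and $z$.

**Remark 3.3.** A realizable $T$ is a $b$-robust certificate for $z$ exactly when $\rho(T,z)=O(\lambda^{b+1})$ as $\lambda\to0$. Soft certificates also cannot have short refutations. If $z_1,\dots,z_r$ are jointly unrealizable, then the sets $\mathcal H_{z_i}$ cover $\mathcal H$, and so $\sum_i\bar\rho(S,z_i)\ge1$. Thus no hollow star is entirely certified at level $1/k_o$.

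For the rest of this section, $\mathcal H$ has VC dimension at most $d$, where $d\ge1$, and projection number at most $k$. We fix $n\ge1/\eta$ and an integer $t\ge2$, and set
$$b=\lfloor\eta n\rfloor,\qquad \lambda=\frac{t}{t+1},\qquad p=\frac1{tb},\qquad \varphi(s)=s\ln\!\Big(e+\frac es\Big).$$
The next three lemmas establish the three properties that we asked of commitments.

**Lemma 3.4 (Joint Realizability).** For every sample $S$, the set $\{z:\bar\rho(S,z)<1/k\}$ is realizable.

*Proof.* For each $I\subseteq[n]$ and $v\in\mathrm{Pat}(\mathcal H,S_I)$, choose a hypothesis $h_{I,v}$ with pattern $v$ on $S_I$. Draw $I$ as above, and then draw $v$ with probability $\lambda^{|v|}/Z(\mathcal H,S_I)$. The law $Q$ of $h_{I,v}$ has finite support and rational weights.

If $h_{I,v}\in\mathcal H_z$, then $v\in\mathrm{Pat}(\mathcal H_z,S_I)$. Hence $Q(\mathcal H_z)\le\bar\rho(S,z)$ for every $z$. The claim follows from the definition of $k_p$. ∎

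**Lemma 3.5 (Stability).** If $\mathrm{dist}(S,S')\le b$, then $\bar\rho(S',z)\le e^{4/t}\bar\rho(S,z)$ for every $z$.

*Proof.* Let $T^+$ be obtained from $T$ by inserting one example. Each pattern of $\mathcal G$ on $T$ extends by a $0$, by a $1$, or by both. Therefore
$$\lambda Z(\mathcal G,T)\le Z(\mathcal G,T^+)\le(1+\lambda)Z(\mathcal G,T).$$
Applying the upper bound to $\mathcal H_z$ and the lower bound to $\mathcal H$ gives
$$\rho(T^+,z)\le(1+1/\lambda)\,\rho(T,z).\tag{1}$$

Let $B$ be a set of $b$ indices outside which $S$ and $S'$ agree, and put $J=I\setminus B$. By (1),
$$\rho(S'_I,z)\le(1+1/\lambda)^{|I\cap B|}\rho(S_J,z).$$
Since $I\cap B$ and $J$ are independent,
$$\bar\rho(S',z)\le(1+p/\lambda)^b\,\mathbb E[\rho(S_J,z)].$$
Restricting to the event $I\cap B=\emptyset$ gives
$$\bar\rho(S,z)\ge(1-p)^b\,\mathbb E[\rho(S_J,z)].$$
Finally, $1/\lambda\le3/2$ and $p\le1/2$, so $(1+p/\lambda)^b\le e^{3/(2t)}$ and $(1-p)^{-b}\le e^{2/t}$. ∎

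The fact that this bound is multiplicative is what saves a factor $k$. An additive bound would require the subsample to avoid all poisoned examples with probability $1-O(1/k)$, making it $k$ times smaller.

**Lemma 3.6 (Coverage).** For every distribution $\mathcal D$,
$$\mathbb E_{S\sim\mathcal D^n,\ z\sim\mathcal D}[\bar\rho(S,z)]\le e^{1/t}\big(\mathrm{OPT}(\mathcal D)+2t^2\varphi(d\eta)\big).$$

The proof is a leave-one-out argument, given in Appendix A.1.

**Theorem 3.7 (Proper Learning from Soft Certificates).** Let $\mathcal H$ have VC dimension at most $d$ and projection number at most $k$. For every $\eta\in(0,1)$ and integer $t\ge2$, there is a proper learner $A$ such that, for all $n\ge1/\eta$ and all $\mathcal D$,
$$\mathrm{Risk}_{n,\eta}(A,\mathcal D)\le e^{5/t}\,k\left(\mathrm{OPT}(\mathcal D)+2t^2\,d\eta\ln\!\Big(e+\frac e{d\eta}\Big)\right).$$

*Proof.* On input $S'$, the learner outputs a hypothesis that is correct on every $z$ with $\bar\rho(S',z)<1/k$. One exists by Lemma 3.4.

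If $z$ is attackable at $S$, then $\bar\rho(S',z)\ge1/k$ for some $S'$ within distance $b$ of $S$. Lemma 3.5 then gives $\bar\rho(S,z)\ge e^{-4/t}/k$. By Markov's inequality, this has probability at most $e^{4/t}k\,\mathbb E[\bar\rho(S,z)]$. Lemma 3.6 finishes the proof. ∎

Taking $t=2$ and using Fact 2.3 gives the following.

**Corollary 3.8 (Halfspaces).** Halfspaces in $\mathbb R^m$ have a proper learner whose risk on realizable distributions is $O\big(m^2\eta\ln(e+\frac{e}{m\eta})\big)$ for all $n\ge1/\eta$.

This improves on $O(m^3\eta)$ whenever $\log(1/\eta)=o(m)$. For exponentially small $\eta$, the bound of [HKM+22] remains at least as good.

## 4 The Optimal Approximation Factor

We now ask whether the factor $k$ is necessary. Both of our lower bounds rest on one observation. If a deterministic rule must choose among $r$ options, then on some distribution its choice is so finely balanced that a few replacements can steer it.

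**Lemma 4.1 (Ties).** Let $U$ be a finite set and let $\chi:U^n\to[r]$. Let $\pi\mapsto P_\pi$ be a continuous map from the probability simplex on $[r]$ to distributions on $U$. There is a $\pi$ such that, for all $c\in[r]$ and $s\ge0$,
$$\pi_c\cdot\Pr_{u\sim P_\pi^n}\big[\text{no }u'\text{ with }\mathrm{dist}(u,u')\le s\text{ has }\chi(u')=c\big]\le e^{-s^2/n}.$$

*Proof.* The map $\pi\mapsto\big(\Pr_{u\sim P_\pi^n}[\chi(u)=c]\big)_{c\in[r]}$ sends the simplex continuously to itself. Let $\pi$ be a fixed point, which exists by Brouwer's theorem.

Fix $c$ with $\pi_c>0$. Let $f(u)$ be the distance from $u$ to $\chi^{-1}(c)$, and let $a=\mathbb E f$. Changing one coordinate changes $f$ by at most $1$. By McDiarmid's inequality [McD89], a deviation of $f$ from $a$ by at least $w\geq 0$ in a given direction has probability at most $e^{-2w^2/n}$. In particular,
$$\pi_c=\Pr[f=0]\le e^{-2a^2/n}.$$
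If $a\ge s$, we are done. Otherwise $\Pr[f>s]\le e^{-2(s-a)^2/n}$, and the claim follows from $2a^2+2(s-a)^2\ge s^2$. ∎

A hollow star forces a proper learner to make exactly this kind of choice, since it must give up one of the examples.

**Theorem 4.2 (Hollow Stars Amplify Error).** Let $z_1,\dots,z_r$ be a hollow star for $\mathcal H$, and let $\alpha\in[0,1]$. If $\alpha<1$, assume also that there is an example $z_0$ on which no hypothesis errs. For every proper learner $A$ and all $n,\eta$, there is a distribution $\mathcal D$ with
$$\mathrm{OPT}(\mathcal D)\le\frac\alpha r\qquad\text{and}\qquad\mathrm{Risk}_{n,\eta}(A,\mathcal D)\ge\alpha\big(1-re^{-\eta^2n}\big).$$

*Proof.* Let $P_\pi$ put mass $\alpha\pi_c$ on $z_c$ for $c\in[r]$, and any remaining mass on $z_0$. For a sample $S$ of these examples, let $\chi(S)$ be the least $c\in[r]$ such that $A(S)$ errs on $z_c$. Such a $c$ exists because $A$ is proper. Take $\pi$ from Lemma 4.1 and set $\mathcal D=P_\pi$.

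For each $c$, some hypothesis errs only on $z_c$ among these examples. Hence $\mathrm{OPT}(\mathcal D)\le\alpha\min_c\pi_c\le\alpha/r$. Using the lemma with $s=\eta n$,
$$\mathrm{Risk}_{n,\eta}(A,\mathcal D)\ge\sum_{c\in[r]}\alpha\pi_c\Pr_S[z_c\text{ is attackable at }S]\ge\alpha\big(1-re^{-\eta^2n}\big).\qquad∎$$

Call $a\geq 0$ an *achievable factor* for $\mathcal H$ if, for every $\varepsilon>0$, there are $\eta>0$ and a proper learner whose risk is at most $a\cdot\mathrm{OPT}(\mathcal D)+\varepsilon$ for all sufficiently large $n$ and all $\mathcal D$.

**Corollary 4.3 (Exact Factor).** For a VC class with $|\mathcal H|\ge3$, the infimum of the achievable factors lies between $k_o$ and $k_p$. It equals $k_o$ if the class is closed, and it equals $m+2$ for halfspaces in $\mathbb R^m$.

*Proof.* Any $a>k_p$ is achievable by Theorem 3.7: first take $t$ large, and then take $\eta$ small.

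Conversely, suppose that $a$ is achievable and that there is a hollow star of size $r$. Theorem 4.2 with $\alpha=1$ and $n\to\infty$ gives $a/r+\varepsilon\ge1$ for every $\varepsilon>0$. Hence $a\ge r$. The remaining statements follow from Fact 2.3. ∎

## 5 Tightness of the Upper Bound on Realizable Data

Theorem 4.2 multiplies an unavoidable error by the size of a hollow star. On realizable data, the only unavoidable error is the $d\eta$ that the adversary creates by hiding $d$ rare examples. We show that this error can be multiplied too.

Our class is a union of $r$ branches. A hypothesis in a given branch must memorize that branch's $d$ rare examples, and is automatically correct on those of the other branches. If the adversary can steer the learner into any branch, then all $dr$ rare examples are at risk.

**Definition 5.1 (The Class $\mathcal H_{d,r}$).** The domain consists of a point $\star$, *gates* $g_1,\dots,g_r$, and the points $(c,j,a)\in[r]\times[d]\times\mathbb N$. For $c\in[r]$ and $\theta\in(\mathbb N\cup\{0\})^d$, the hypothesis $h_{c,\theta}$ is negative exactly on
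$$\{g_c\}\cup\{(c,j,a):j\in[d],\ a\ne\theta_j\}.$$
The class $\mathcal H_{d,r}$ consists of all these hypotheses. We call $c$ the *branch* of $h_{c,\theta}$, and we call each pair $(c,j)$ a *slot*.

**Claim 5.2.** For $d,r\ge2$, the class $\mathcal H_{d,r}$ has VC dimension $d$ and $k_o=k_p=k_w=2r$.

The proof is in Appendix A.2.

**Theorem 5.3 (The Parameters Multiply).** Let $d,r\ge2$, $\eta\in(0,1)$ and $n\ge4\ln(8r)/\eta^2$. For every proper learner $A$ for $\mathcal H_{d,r}$, there is a distribution $\mathcal D$ with realizable support such that
$$\mathrm{Risk}_{n,\eta}(A,\mathcal D)\ge\frac1{32}\min\{1,dr\eta\}.$$

Lemma 4.1 alone does not prove this. The learner may use the contents of the slots as a seed when choosing its branch. The tie would then move whenever a slot changes, and its location could reveal the very example that the adversary is trying to hide. We remove this dependence with a standard product Ramsey statement, proved in Appendix A.3:

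> **Box Lemma.** For every $M\geq1$ and every coloring of $\mathbb N^M$ with finitely many colors, there are two-element sets $N_1,\dots,N_M$ whose product is monochromatic.

*Proof of Theorem 5.3.*

**Removing the seed.** Let $U=\{\star,g_1,\dots,g_r\}\cup([r]\times[d])$. A *filling* $\sigma\in\mathbb N^{[r]\times[d]}$ turns each symbol of $U$ into a positive example:
$$e_\sigma(\star)=(\star,+1),\qquad e_\sigma(g_c)=(g_c,+1),\qquad e_\sigma(c,j)=\big((c,j,\sigma_{c,j}),+1\big).$$
For $u\in U^n$, let $S_\sigma(u)=(e_\sigma(u_1),\dots,e_\sigma(u_n))$, and let $\chi_\sigma(u)$ be the branch of $A(S_\sigma(u))$.

Color each filling $\sigma$ by the entire function $\chi_\sigma:U^n\to[r]$. There are finitely many such functions. By the Box Lemma, there is a product $\Sigma=\prod_{c,j}N_{c,j}$ of two-element sets and a single function $\chi$ with $\chi_\sigma=\chi$ for all $\sigma\in\Sigma$.

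**Finding a realizable tie.** Set $\mu=\min\{\eta/4,\,1/(2dr)\}$ and $\alpha=dr\mu\le1/2$. For a probability vector $\pi$ on $[r]$, write $\pi_{\min}=\min_c\pi_c$, and define a distribution on $U$ by
$$P_\pi(c,j)=\mu,\qquad P_\pi(g_c)=\alpha(\pi_c-\pi_{\min}).$$
These masses sum to at most $2\alpha\le1$, and we put the remainder on $\star$. The map $\pi\mapsto P_\pi$ is continuous. Fix the $\pi$ given by Lemma 4.1 for $\chi$, and let $\mathcal D_\sigma$ be the image of $P_\pi$ under $e_\sigma$.

Every $\mathcal D_\sigma$ has realizable support. Indeed, choose $c$ with $\pi_c=\pi_{\min}$ and put $\theta_j=\sigma_{c,j}$. The gate $g_c$ has mass zero, so $h_{c,\theta}$ is positive on the whole support.

Say that branch $c$ is *reachable* from $u$ if $\chi(u')=c$ for some $u'$ with $\mathrm{dist}(u,u')\le\eta n/2$. By Lemma 4.1 and the assumption on $n$,
$$\pi_c\cdot\Pr_{u\sim P_\pi^n}[c\text{ is not reachable from }u]\le e^{-\eta^2n/4}\le\frac1{8r}.\tag{2}$$

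**Case 1: $\pi_{\min}\le1/(2r)$.** Here the gates are heavy, and we attack them. Fix any $\sigma\in\Sigma$. If $c$ is reachable from $u$, then $(g_c,+1)$ is attackable at $S_\sigma(u)$, since every hypothesis in branch $c$ errs on it.

The gates have total mass $\alpha(1-r\pi_{\min})\ge\alpha/2$, and $P_\pi(g_c)\le\alpha\pi_c$. By (2),
$$\mathrm{Risk}_{n,\eta}(A,\mathcal D_\sigma)\ge\frac\alpha2-\alpha\sum_c\pi_c\Pr[c\text{ is not reachable}]\ge\frac{3\alpha}8.$$

**Case 2: $\pi_{\min}>1/(2r)$.** Here every branch is likely to be reachable, and we attack the slots. Fix a slot $(c,j)$. Call $u$ *good* if $c$ is reachable from $u$ and the symbol $(c,j)$ occurs at most $\eta n/2$ times in $u$.

By (2), the first condition fails with probability at most $1/4$. The expected number of occurrences is at most $\eta n/4$, so by Markov's inequality the second fails with probability at most $1/2$. Thus $u$ is good with probability at least $1/4$.

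Fix a good $u$, and choose $u'$ with $\chi(u')=c$ and $\mathrm{dist}(u,u')\le\eta n/2$. Partition $\Sigma$ into pairs $\{\sigma,\tilde\sigma\}$ that differ only in slot $(c,j)$. For such a pair, let $S'=S_\sigma(u')$. The samples $S_\sigma(u)$ and $S_{\tilde\sigma}(u)$ differ only where $u$ has the symbol $(c,j)$. Therefore
$$\mathrm{dist}(S',S_\sigma(u))\le\frac{\eta n}2,\qquad\mathrm{dist}(S',S_{\tilde\sigma}(u))\le\eta n.$$
So $S'$ is a legal poisoning of both samples.

The hypothesis $A(S')$ lies in branch $c$, so it is positive on at most one point of slot $(c,j)$. It therefore errs on $e_\sigma(c,j)$ or on $e_{\tilde\sigma}(c,j)$. Hence, for at least half of the fillings $\sigma\in\Sigma$, the example $e_\sigma(c,j)$ is attackable at $S_\sigma(u)$.

Summing over the $dr$ slots, each of mass $\mu$, gives
$$\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\mathrm{Risk}_{n,\eta}(A,\mathcal D_\sigma)\ge dr\mu\cdot\frac14\cdot\frac12=\frac\alpha8.$$

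In either case, some $\mathcal D_\sigma$ has risk at least $\alpha/8=\min\{dr\eta/32,\,1/16\}$. ∎

We can now state the worst-case rate. Define
$$R_{n,\eta}(d,k,\nu)=\sup_{\mathcal H}\ \inf_{A\text{ proper}}\ \sup_{\mathcal D:\ \mathrm{OPT}(\mathcal D)\le\nu}\mathrm{Risk}_{n,\eta}(A,\mathcal D),$$
where $\mathcal H$ ranges over classes of VC dimension at most $d$ and projection number at most $k$.

**Corollary 5.4 (The Price of Proper Learning).** There are universal constants $c_1,c_2>0$ such that, for all $d\ge2$, $k\ge4$, $\nu\in[0,1]$, $\eta\in(0,1)$ and $n\ge4\ln(4k)/\eta^2$,
$$c_1\min\{1,\ k(\nu+d\eta)\}\ \le\ R_{n,\eta}(d,k,\nu)\ \le\ c_2\min\left\{1,\ k\left(\nu+d\eta\ln\!\Big(e+\frac e{d\eta}\Big)\right)\right\}.$$
The same bounds hold if $\mathcal H$ ranges over closed classes of VC dimension at most $d$ and hollow star number at most $k$.

*Proof.* The upper bound is Theorem 3.7 with $t=2$.

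For the lower bound, take $\mathcal H_{d,r}$ with $r=\lfloor k/2\rfloor\ge k/3$. By Claim 5.2, it has the required parameters and is closed. Theorem 5.3 gives risk at least $\frac1{32}\min\{1,dr\eta\}$. The examples $(g_1,+1),\dots,(g_r,+1)$ form a hollow star, and no hypothesis errs on $(\star,+1)$. So Theorem 4.2 with $\alpha=\min\{1,r\nu\}$ gives risk at least $\frac12\min\{1,r\nu\}$. The larger of these two bounds has the claimed order.

The last statement follows from Fact 2.3. ∎

## 6 Discussion

Deterministic learners that may output any classifier achieve error $O(\mathrm{OPT}+d\eta)$ under targeted poisoning. We showed that requiring a member of the class multiplies both terms by $k$ in the worst case, up to a logarithm in the second term. The upper bound pays this factor once, to exclude short certificates against the learner's own predictions. The lower bound shows that a learner can be kept undecided among $\Omega(k)$ options, each with its own vulnerable examples. It needs $n\gtrsim\log k/\eta^2$, and we do not know the optimal rate for smaller samples.

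**Open Question 6.1.** Can the logarithm in Theorem 3.7 be removed?

**Open Question 6.2.** What is the optimal realizable risk of proper learners for halfspaces in $\mathbb R^m$? For $\eta\le 1/m$, it lies between $\Omega(m\eta)$ and $O\big(m^2\eta\min\{m,\log(e/\eta)\}\big)$. By Theorem 5.3, any bound of order $o(m^2)\,\eta$ must use more about halfspaces than their VC dimension and projection number.

## A Supplementary Proofs

### A.1 Proof of Lemma 3.6

We use two classical facts about a set $V\subseteq\{0,1\}^N$ of VC dimension at most $d$.

- Sauer's lemma [Sau72] gives $|V|\le(eN/d)^d$ when $N\ge d$. Together with $|V|\le 2^N$, this gives $\ln|V|\le d\ln(e+eN/d)$ for every $N$.
- The one-inclusion graph of $V$ joins vectors that differ in exactly one coordinate. It has an orientation in which every out-degree is at most $d$ [HLW94].

Fix a sequence $W=(z_1,\dots,z_N)$, and let $W_{-i}$ be $W$ with its $i$th entry deleted. Put $V=\mathrm{Pat}(\mathcal H,W)$, which has VC dimension at most $d$. Define
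$$Z=Z(\mathcal H,W),\qquad \ell=\frac1Z\sum_{v\in V}|v|\lambda^{|v|},\qquad \ell^\star=\min_{v\in V}|v|.$$

**A leave-one-out inequality.** Each pattern in $\mathrm{Pat}(\mathcal H,W_{-i})$ extends to coordinate $i$ by $0$ only, by $1$ only, or by both. Let $\alpha_i,\beta_i,\gamma_i$ be the contributions of these three kinds of patterns to $Z(\mathcal H,W_{-i})$. Then
$$Z=\alpha_i+\lambda\beta_i+(1+\lambda)\gamma_i\le\alpha_i+\beta_i+2\gamma_i.$$
It follows that
$$\rho(W_{-i},z_i)=\frac{\beta_i+\gamma_i}{\alpha_i+\beta_i+\gamma_i}\le\frac{\beta_i+2\gamma_i}{\alpha_i+\beta_i+2\gamma_i}\le\frac{\beta_i+2\gamma_i}{Z}.$$

Since $\lambda(\beta_i+\gamma_i)=\sum_{v\in V:\,v_i=1}\lambda^{|v|}$, we have $\lambda\sum_i(\beta_i+\gamma_i)=\ell Z$.

Next, $\lambda\sum_i\gamma_i$ is the sum of $\min\{\lambda^{|v|},\lambda^{|v'|}\}$ over all edges $\{v,v'\}$ of the one-inclusion graph. Charging each edge to its tail in the orientation above bounds this sum by $dZ$. Hence
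$$\sum_{i=1}^N\rho(W_{-i},z_i)\le\frac{\ell+d}\lambda.\tag{3}$$

**Bounding $\ell$.** The distribution $v\mapsto\lambda^{|v|}/Z$ has entropy $\ell\ln(1/\lambda)+\ln Z$, which is at most $\ln|V|$. Also $Z\ge\lambda^{\ell^\star}$ and $\ln(1/\lambda)\ge1/(t+1)$. Thus $\ell\le\ell^\star+(t+1)\ln|V|$, and
$$\ell+d\le\ell^\star+(t+2)\,d\ln(e+eN/d).\tag{4}$$

**Taking expectations.** For $W\sim\mathcal D^N$, we have $\mathbb E[\ell^\star]\le N\cdot\mathrm{OPT}(\mathcal D)$. All $N$ terms on the left of (3) have the same expectation. So (3), (4) and $1/\lambda\le e^{1/t}$ give
$$\mathbb E_{T\sim\mathcal D^{N-1},\ z\sim\mathcal D}[\rho(T,z)]\le e^{1/t}\big(\mathrm{OPT}(\mathcal D)+(t+2)\varphi(d/N)\big).\tag{5}$$

Conditioned on $I$, the sequence $S_I$ is an i.i.d. sample, so (5) applies with $N=|I|+1$. Since $|I|$ is binomial,
$$\mathbb E\Big[\frac1{|I|+1}\Big]=\frac{1-(1-p)^{n+1}}{(n+1)p}\le\frac{tb}n\le t\eta.$$
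The function $\varphi(s)=s+s\ln(1+1/s)$ is increasing and concave on $(0,\infty)$. Jensen's inequality gives
$$\mathbb E\Big[\varphi\Big(\frac d{|I|+1}\Big)\Big]\le\varphi(td\eta)\le t\,\varphi(d\eta).$$
The lemma follows because $t(t+2)\le2t^2$. ∎

### A.2 Proof of Claim 5.2

**VC dimension.** The points $(1,j,1)$, $j\in[d]$, are shattered by the hypotheses $h_{1,\theta}$ with $\theta\in\{0,1\}^d$.

Suppose that a set $Y$ of size $d+1\ge3$ is shattered. The all-negative labeling shows that $Y\subseteq\{g_c\}\cup(\{c\}\times[d]\times\mathbb N)$ for some $c$. Any labeling of $Y$ with a negative label must then be realized in branch $c$.

If $g_c\in Y$, the labeling that is positive only on $g_c$ is not realizable. Otherwise, two points of $Y$ lie in the same slot, and the labeling that is positive exactly on these two is not realizable. Both cases contradict shattering.

**Helly-type parameters.** Let $W$ be an unrealizable set of examples, possibly infinite. For each $c$, we find at most two examples of $W$ that no hypothesis in branch $c$ fits simultaneously.

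All hypotheses in branch $c$ agree outside the slots $(c,j)$, $j\in[d]$. If they contradict an example of $W$ there, that example suffices.

Otherwise, since the coordinates of $\theta$ can be chosen independently, there is a $j$ such that no value of $\theta_j$ fits all the examples of $W$ in slot $(c,j)$. The value $\theta_j=0$ fails, so $W$ contains a positive example at some point $(c,j,a)$. This example forces $\theta_j=a$. That value also fails, so a second example contradicts it. These two examples suffice.

Taking the union over $c$ gives an unrealizable subset of size at most $2r$. Hence $k_w\le2r$.

Conversely, the $2r$ positive examples at the points $(c,1,1)$ and $(c,1,2)$, $c\in[r]$, are unrealizable. After deleting one with first coordinate $c$, the rest are realized in branch $c$. They therefore form a hollow star, and Fact 2.3 gives $k_o=k_p=k_w=2r$. ∎

### A.3 Proof of the Box Lemma

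Fix the number $q$ of colors. We show by induction on $M$ that there is an $L_M$ such that every $q$-coloring of $[L_M]^M$ contains a monochromatic product of two-element sets. For $M=1$, take $L_1=q+1$.

For the inductive step, write $L=L_{M-1}$ and take $L_M=\max\{L,\ q^{L^{M-1}}+1\}$. Each value of the last coordinate induces a coloring of $[L]^{M-1}$. By the pigeonhole principle, two distinct values $a,a'$ induce the same coloring. That coloring contains a monochromatic product $N_1\times\dots\times N_{M-1}$ by induction. Then $N_1\times\dots\times N_{M-1}\times\{a,a'\}$ is monochromatic. ∎
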